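\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}_\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The cost of convergence in minimization of weakly semismooth {\L}ojasiewicz functions over convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
For objectives with a Lipschitz gradient, the {\L}ojasiewicz inequality makes projected gradient iterates converge, at a rate whose exponent does not depend on the dimension. We show that no method using local information has such a guarantee for nonsmooth objectives. We consider weakly semismooth functions that satisfy a global {\L}ojasiewicz inequality with exponent $\theta\in(0,1)$ on a compact convex set with nonempty interior in $\R^n$, and we count oracle queries. Let $n\ge3$, and suppose that a possibly randomized method reaches $\eps$-stationarity, in the projected Goldstein sense, in $O(\eps^{-a})$ queries with $a<\theta(n-2)$. Then its iterates almost surely fail to converge on some continuously differentiable function of this class. In high dimension, this applies to every method with a dimension-free polynomial complexity bound. The threshold is nearly sharp: if $n(1-\theta)>2$, we construct a feasible method whose iterates converge to a minimizer and whose expected cost has exponent $\max\{4,\theta(n-2)+3/(n-1)\}$. For every $n\ge2$, we also prove that the optimal exponent for reducing the objective gap is exactly $\theta(n-1)$.

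\section{Introduction}
Descent methods for locally Lipschitz functions commonly obtain their directions and their stopping tests from the $\eps$-subdifferential of Goldstein \cite{Goldstein}. Their convergence theorems usually assert that cluster points are stationary, and leave open whether the iterates settle at one point.

Consider the problem
\begin{equation}\label{main}
\min\ f(x)\quad\text{s.t.}\quad x\in C,
\end{equation}
where $f:\R^n\to\R$ is weakly semismooth and $C$ is closed and convex. For polyhedral $C$, Maleknia and Soleimani-damaneh \cite{MS} proposed a projected descent method whose optimality certificate combines a projected residual with the sampling radius. They suggest that stationarity along subsequences is the most that their assumptions can yield, and ask about the remaining cluster points. Since their iterate changes only at serious steps, a run with infinitely many serious steps has the same cluster points as its serious subsequence. The substantial question is thus what it takes for the whole sequence to converge.

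The standard answer is the {\L}ojasiewicz inequality. Without it, gradient trajectories can circle forever. With it, smooth descent methods converge \cite{AMA}, and so do proximal and projected gradient methods \cite{AB,ABS}, with rate exponents that depend only on the exponent $\theta$ of the inequality. These results use smoothness or the solution of proximal subproblems. Methods that only evaluate a nonsmooth function and its subgradients have been analyzed under further structure, such as semialgebraicity \cite{CS} or regularity along an active manifold \cite{DJ}. R\'ios-Zertuche \cite{RZ} showed that the Kurdyka--{\L}ojasiewicz inequality does not make the subgradient method converge. That example concerns one method, which is not a descent method, and leaves room for a better design.

A separate line of work gives dimension-free complexity bounds. With sampling radius and tolerance both equal to $\eps$, randomized methods find a Goldstein stationary point in $O(\eps^{-4})$ queries, up to logarithms \cite{Zhang,CMO}, also under convex constraints \cite{BK}. This order is optimal for zero-respecting methods in high dimension \cite{Kornowski}. It is natural to expect that, under the {\L}ojasiewicz inequality, some method combines such a bound with convergent iterates.

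We prove that none does, and we determine what the inequality gives instead. Let $C$ be compact with nonempty interior, let the inequality hold on all of $C$ with exponent $\theta\in(0,1)$, and allow the method to be randomized and to learn $f$ on an arbitrarily small neighborhood of each query point.
\begin{itemize}
\item[(i)] For $n\ge3$, every method that reaches $\eps$-stationarity in $O(\eps^{-a})$ queries with $a<\theta(n-2)$ diverges almost surely on some $C^1$ objective of this kind (Theorem~\ref{T-div}). The constant in the complexity bound may depend on the objective.
\item[(ii)] For $n(1-\theta)>2$, convergent iterates can be obtained at an expected cost with exponent $\max\{4,\theta(n-2)+3/(n-1)\}$ (Theorem~\ref{T-conv}). For fixed $\theta$, the optimal exponent is therefore $\theta(n-2)+O(1/n)$.
\item[(iii)] For $n\ge2$, the optimal exponent for reaching an objective gap of $\eps$ is exactly $\theta(n-1)$ (Theorems~\ref{T-val} and~\ref{T-anchor}).
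\end{itemize}
For example, under the Polyak--{\L}ojasiewicz inequality ($\theta=1/2$), the order $\eps^{-4}$ is compatible with convergent iterates for $2\le n\le9$ and incompatible with them for $n\ge11$.

The lower bounds start from an idea of Kornowski and Shamir \cite{KS}: a hidden descent channel leaves an apparent minimizer that cannot be located exactly. They used it to show that approaching nearly stationary points takes exponentially many queries in the dimension. We insert ever narrower channels at infinitely many scales of one function, preserve the {\L}ojasiewicz inequality, and convert the resulting delays into oscillation along one more variable. The upper bound for objective values adapts the trapping technique of \cite{BM,HZ}. The passage from $n-1$ to $n-2$ rests on a topological observation. If descent steps travel far, the {\L}ojasiewicz inequality sweeps their path downhill along a surface, and a surface can be detected by searching a set of codimension two.

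Section~\ref{S-basic} fixes the function class and the oracle model. Section~\ref{S-radius} builds the hard landscape, and Section~\ref{S-lower} proves the lower bounds. The convergent method is derived in Section~\ref{S-alg} and analyzed in Section~\ref{S-conv}. Section~\ref{S-end} discusses what remains open.

\section{Basic Concepts}\label{S-basic}
Throughout, $n\ge2$, $\theta\in(0,1)$, and $C\subset\R^n$ is a known compact convex set with nonempty interior, for instance a full-dimensional polytope. We write $\B_r(x)$ for the closed Euclidean ball, $P_C$ for the projection onto $C$, and $\mathcal N_C(x)$ for the normal cone. Smooth means $C^\infty$. An \emph{$h$-net} of a compact set is a subset that comes within distance $h$ of each of its points. A compact subset of an $m$-dimensional cube of side $l$ has an $h$-net with $O((1+l/h)^m)$ points.

For locally Lipschitz $f$, the Clarke subdifferential $\partial f$ has compact convex values and is locally bounded and upper semicontinuous \cite{Clarke}. The set $\partial_\eps f(x)$ is the convex hull of the sets $\partial f(y)$, $y\in\B_\eps(x)$. The function $f$ is \emph{weakly semismooth} if, for all $x$ and $d$, the numbers $g^Td$ with $g\in\partial f(x+td)$ have a common limit as $t\downarrow0$. Every $C^1$ function is weakly semismooth. Put
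\[
f^*:=\min_C f,\qquad s(x):=\dist\big(0,\partial f(x)+\mathcal N_C(x)\big)\quad(x\in C).
\]
The function $s$ is lower semicontinuous, and $x$ is \emph{stationary} if $s(x)=0$. We call $x\in C$ \emph{$\eps$-stationary} if
\[
\|x-P_C(x-g)\|\le\eps\quad\text{for some }g\in\partial_\eps f(x).
\]
This is the certificate of \cite{MS} with unit projection step.

\begin{definition}
The class $\LL$ consists of the weakly semismooth functions $f:\R^n\to\R$ whose subgradients at points of $C$ have norm at most $1$, and for which there is $c>0$ with
\begin{equation}\label{Loj}
s(x)\ge c\,\big(f(x)-f^*\big)^\theta,\qquad\forall\,x\in C.
\end{equation}
\end{definition}
Such a function is $1$-Lipschitz on $C$, and its stationary points are global minimizers.

A \emph{method} chooses query points in $\R^n$ one at a time, as a function of a random seed and the previous answers. For each objective, its run is measurable in the seed. It designates some of the points already queried as its \emph{iterates}. In the lower bounds, the answer at $x$ is the germ of $f$ at $x$, which determines all local information. Our algorithms query only points of $C$, and use only the value and one arbitrary subgradient. Arithmetic operations are not counted.

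\begin{definition}
Let $N(\eps)$ be the number of queries made until an $\eps$-stationary iterate is designated. The method has \emph{stationarity exponent} $a\ge0$ on $f$ if
\begin{equation}\label{exponent}
\lim_{M\to\infty}\ \limsup_{\eps\downarrow0}\ \Pr\big[N(\eps)>M\eps^{-a}\big]=0.
\end{equation}
A \emph{value exponent} is defined in the same way, using the first feasible iterate with $f(x)-f^*\le\eps$.
\end{definition}
Condition \eqref{exponent} follows from a bound $O(\eps^{-a})$ that holds surely, almost surely, or in expectation. Implicit constants may depend on $n$, $\theta$, $C$, and $f$.

\begin{lemma}\label{L-basic}
Let $f$ be weakly semismooth.
\begin{itemize}
\item[(i)] If $x_k$ is $\eps_k$-stationary, $\eps_k\to0$, and $x_k\to x$, then $x$ is stationary.
\item[(ii)] For all $x,d\in\R^n$ and almost every $t$, each $g\in\partial f(x+td)$ satisfies $g^Td=\frac{d}{dt}f(x+td)$.
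\end{itemize}
\end{lemma}
\begin{proof}
(i) The certifying vectors have a cluster point $g$. It lies in $\partial f(x)$ by upper semicontinuity and convexity. Then $x=P_C(x-g)$, that is, $-g\in\mathcal N_C(x)$.

(ii) Let $I(t):=\{g^Td:g\in\partial f(x+td)\}$. Weak semismoothness in the directions $\pm d$ shows that the diameter of $I(t)$ tends to zero as $t\to t_0$ with $t\ne t_0$, for every $t_0$. Hence $I(t)$ is a singleton outside a countable set. By the chain rule, $I(t)$ contains the derivative wherever the latter exists.
\end{proof}

\section{A Radius Function with a Hidden Center}\label{S-radius}
Let $d\ge2$ and $q:=1/(1-\theta)$, so that $q\theta=q-1$. If the gradient of a nonnegative function $\varrho$ on $\R^d$ is bounded away from zero, then $\varrho^q$ satisfies a {\L}ojasiewicz inequality with exponent $\theta$. The function $\varrho^q$ remains Lipschitz even if $\|\nabla\varrho\|$ grows like $\varrho^{1-q}$. We use this freedom to build narrow channels, beginning with a single one.

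Fix $\Lambda\ge3$ and $\omega\in(0,1/10]$. Choose a smooth function $\beta$ on $[0,\infty)$ with
\[
\beta(0)=2+4\omega,\qquad \tfrac12\le\beta'\le1,\qquad \beta(r)=r\ \text{ for } r\ge8.
\]
Choose also a smooth convex function $\phi$ with $\phi(r)=0$ for $r\le-\omega$ and $\phi(r)=r$ for $r\ge\omega$. Given a unit vector $e$, write $y=te+v$ with $v\perp e$, and define
\begin{align*}
B(y)&:=\beta(\|y\|),\\
K(y)&:=\|y-e\|+\phi(\|y-e\|-2\omega)+\phi(\Lambda\|v\|-2\omega),\\
G_e&:=B-\phi(B-K),\qquad X_e:=\{y:K(y)\le B(y)+\omega\}.
\end{align*}
Thus $G_e$ is a smoothed minimum of the bowl $B$ and the channel $K$. It equals $B$ outside $X_e$, and it equals $K$ where $B-K\ge\omega$.

\begin{lemma}\label{L-channel}
\begin{itemize}
\item[(i)] $\B_{\omega/\Lambda}(e)\subset X_e\subset\operatorname{int}\B_8(0)$, and $G_e(y)=\|y-e\|$ on the first ball.
\item[(ii)] If $y\in X_e$ and $\|y\|\ge9\omega$, then $\|v\|\le4\|y\|/\Lambda$.
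\item[(iii)] On $\R^d\setminus\{e\}$, the function $G_e$ is positive and smooth, and $1/3\le\|\nabla G_e\|\le\Lambda+2$.
\end{itemize}
\end{lemma}
\begin{proof}
For $r\ge0$ we have $\max\{0,r-2\omega\}\le\phi(r-2\omega)\le r$.

(i) On $\B_{\omega/\Lambda}(e)$ both $\phi$-terms of $K$ vanish, and $B-K>\omega$. If $\|y\|\ge8$, then $K(y)\ge2\|y\|-2-2\omega>B(y)+\omega$.

(ii) We have $K\ge2-2\|y\|+\Lambda\|v\|-4\omega$ and $B\le2+4\omega+\|y\|$. Hence $\Lambda\|v\|\le3\|y\|+9\omega$ on $X_e$.

(iii) At each point, either $G_e=K$ or $G_e\ge B-\omega$, which gives positivity. The function $K$ is smooth except at $e$, and $B$ is smooth except at $0$. Near both points $B-K>\omega$, so $G_e$ is smooth except at $e$. Let $\hat v:=v/\|v\|$, with $\hat v:=0$ if $v=0$. Then
\[
\nabla B=\beta'(\|y\|)\frac{y}{\|y\|},\qquad
\nabla K=\alpha\frac{y-e}{\|y-e\|}+\Lambda\phi'(\Lambda\|v\|-2\omega)\,\hat v,
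\]
where $\alpha\in[1,2]$. As $\nabla G_e$ is a convex combination of these vectors, the upper bound follows. Moreover, $\|\nabla B\|\ge1/2$ and $\nabla K^T(y-e)\ge\|y-e\|$. It remains to prove the lower bound where $|B-K|\le\omega$.

Put $h:=\hat v-e$ if $t\le0$, and $h:=\hat v+e$ if $t>0$. Then $h^Ty=|t|+\|v\|\ge\|y\|$, so $h^T\nabla B\ge1/2$. If $t\le0$ or $t\ge1$, then likewise $h^T(y-e)\ge\|y-e\|$, so $h^T\nabla K\ge1$. Let $0<t<1$. If $\Lambda\|v\|\le3\omega$, then
\[
K\le2(1-t)+2\|v\|+\omega<2+3\omega\le B-\omega,
\]
which is excluded. Hence $\phi'(\Lambda\|v\|-2\omega)=1$, and $h^T\nabla K\ge\Lambda-2\ge1$. In every case $h^T\nabla G_e\ge1/2$. Since $\|h\|\le\sqrt2$, the bound follows.
\end{proof}

A query at the origin would reveal the channel. The next lemma conceals this point.

\begin{lemma}\label{L-hide}
Let $\Lambda\ge3$ and $T\in\mathbb N$. There are $\eta\in(0,1)$ and a random triple $(F,e,X)$ with finitely many possible values, in which $e$ is a unit vector, $X$ is closed, $\B_\eta(e)\subset X\subset\B_8(0)$, and $F:\R^d\to\R$ has the following properties.
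\begin{itemize}
\item[(i)] $F(y)=\|y\|$ for $\|y\|\ge8$, and $F(y)=\|y-e\|$ on $\B_\eta(e)$. Moreover, $F\le8$ on $\B_8(0)$ and $F\ge2$ outside $X$.
\item[(ii)] Away from $e$, the function $F$ is positive and smooth, and $1/6\le\|\nabla F\|\le3\Lambda$.
\item[(iii)] Any deterministic method applied to $F$ places one of its first $T$ queries in $X$ with probability at most $A_dT\Lambda^{1-d}$, where $A_d$ depends only on $d$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $M:=\lceil\Lambda^{d-1}\rceil$ and $\omega_i:=\frac12(30M)^{-i}$, and fix a unit vector $p$. For $i=1,\ldots,T$, draw $\xi_i$ independently and uniformly from $\{3l\omega_ip:l=1,\ldots,M\}$. Let $o_i:=\xi_1+\cdots+\xi_i$, with $o_0:=0$, and let $O_i:=\B_{\omega_i}(o_i)$. Given $o_{i-1}$, the $M$ possible balls $O_i$ are disjoint and lie in the interior of $\B_{\omega_{i-1}/2}(o_{i-1})$.

Take a smooth $\zeta$ with $\zeta=1$ on $[0,1/2]$, $\zeta=0$ on $[1,\infty)$, and $|\zeta'|\le4$. Set
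\[
\Phi_k(y):=y-\sum_{i=1}^k\zeta\Big(\frac{\|y-o_{i-1}\|}{\omega_{i-1}}\Big)\xi_i,\qquad\Phi:=\Phi_T.
\]
The derivatives of the summands have disjoint supports, and $\|\xi_i\|\le\omega_{i-1}/10$. Thus $\|D\Phi-I\|\le1/2$, and $\Phi$ is a diffeomorphism. It is the identity outside $\B_{1/2}(0)$ and equals $\Phi_k$ outside $O_k$. It translates $O_T$ onto $\B_{\omega_T}(0)$, so $\|\Phi\|>\omega_T$ outside $O_T$.

Independently, draw $e$ uniformly from a maximal $1/\Lambda$-separated subset of the unit sphere. By volume comparison, any fixed ball of radius $6/\Lambda$ contains $e$ with probability $O(\Lambda^{1-d})$. Take $\omega:=\omega_T/9$ and define
\[
F:=G_e\circ\Phi,\qquad X:=\Phi^{-1}(X_e),\qquad\eta:=\omega/\Lambda.
\]
Parts (i) and (ii) follow from Lemma~\ref{L-channel} and $G_e\le B$.

For (iii), consider a simulated run in which the $k$-th query $y_k$ is answered by the germ of $\beta(\|\Phi_k\|)$. The method may be extended arbitrarily to inconsistent answers. The point $y_k$ depends only on $\xi_1,\ldots,\xi_{k-1}$, so $\Pr[y_k\in O_k]\le1/M$. Now condition on all the $\xi_i$, and suppose $y_k\notin O_k$. Then $z:=\Phi(y_k)$ is fixed and $\|z\|>9\omega$. By Lemma~\ref{L-channel}(ii), $y_k\in X$ forces $e$ to lie within $6/\Lambda$ of $z/\|z\|$ or $-z/\|z\|$. This has probability $O(\Lambda^{1-d})$.

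Therefore, except with probability $O(T\Lambda^{1-d})$, we have $y_k\notin O_k\cup X$ for all $k\le T$. In that event $F=\beta(\|\Phi_k\|)$ near each $y_k$. By induction, the true run coincides with the simulated one and avoids $X$.
\end{proof}

Near $e$, the function $F$ is again a distance function, so the construction can be repeated there.

\begin{theorem}\label{T-radius}
Let $r_0\in(0,1]$. There are numbers $r_j\in(0,2^{-j}]$ and $T_j\in\mathbb N$, $j\ge1$, such that, with $\eps_j:=r_j^q/j$,
\begin{equation}\label{scales}
\log(3r_j)\in j\pi+2\pi\mathbb Z,\qquad T_j\eps_j^a\to\infty\quad\text{for }0\le a<\theta(d-1).
\end{equation}
Moreover, for every method on $\R^d$ there is a continuous $\varrho:\R^d\to[0,\infty)$ with a single zero $z^*$ and the following properties.
\begin{itemize}
\item[(i)] $\varrho(y)=\|y\|$ for $\|y\|\ge r_0$, and $\varrho\le r_0$ on $\B_{r_0}(0)$. Away from $z^*$, the function $\varrho$ is smooth and $\|\nabla\varrho\|\ge1/6$. The quantity $\varrho^{q-1}\|\nabla\varrho\|$ is at most $3\cdot8^{q-1}$ on $\B_{r_0}(0)$ and tends to zero at $z^*$.
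\item[(ii)] Let $j\ge12$ and $\varrho(y)\ge2r_j$. Then $\varrho\ge r_j$ on $\B_{\eps_j}(y)$. Either $\varrho\le9r_j$ on this whole ball, or some unit vector $h$ satisfies $h^T\nabla\varrho\ge1/12$ on this whole ball.
\item[(iii)] When the method is applied to $\varrho$, almost surely, for all large $j$, its first $T_j$ queries satisfy $\varrho\ge2r_j$.
\end{itemize}
\end{theorem}
\begin{proof}
We construct random functions $\varrho_j$, each with finitely many outcomes. The function $\varrho_j$ will be positive and smooth away from a point $z_j$, and equal to $\|y-z_j\|$ on $\B_{\bar r_j}(z_j)$. All radii are nonrandom. Start with $\varrho_0(y):=\|y\|$, $z_0:=0$, $\bar r_0:=r_0$, and $\Lambda_0:=3$.

Choose $r_j\le\min\{2^{-j},\bar r_{j-1}/10\}$ satisfying the first condition in \eqref{scales}, and put
\[
D_j:=\B_{8r_j}(z_{j-1}),\qquad\Lambda_j:=r_j^{1-q}/j,\qquad T_j:=\lceil\Lambda_j^{d-1}/j^2\rceil.
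\]
We take $r_j$ so small that $\Lambda_j\ge\max\{j^2,\Lambda_{j-1}\}$ and, for every outcome,
\begin{equation}\label{outside}
\varrho_{j-1}\ge8r_j\quad\text{and}\quad\|\nabla^2\varrho_{j-1}\|\le1/r_j\qquad\text{outside }D_j.
\end{equation}
This is possible because $\varrho_{j-1}$ is a distance function on $\B_{\bar r_{j-1}}(z_{j-1})$, while outside that ball it is bounded away from zero and has a bounded Hessian. The second condition in \eqref{scales} holds because
\[
T_j\eps_j^a\ge r_j^{-q(\theta(d-1)-a)}j^{-d-1-a}.
\]

Draw $(F_j,e_j,X_j)$ independently from Lemma~\ref{L-hide} with parameters $\Lambda_j,T_j$, and let $\eta_j$ be the corresponding radius. Define
\[
\varrho_j(y):=r_jF_j\big((y-z_{j-1})/r_j\big)\ \text{ on }D_j,\qquad\varrho_j:=\varrho_{j-1}\ \text{ elsewhere}.
\]
The first formula is then valid on all of $\B_{\bar r_{j-1}}(z_{j-1})$, so the gluing is smooth. Put $z_j:=z_{j-1}+r_je_j$ and $\bar r_j:=r_j\eta_j$. The balls $D_j$ decrease to a point $z^*$. Let $\varrho:=\varrho_j$ outside $D_{j+1}$, and $\varrho(z^*):=0$.

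(i) We have $\varrho\le8r_j$ on $D_j$, so $\varrho$ is continuous. On $D_j\setminus D_{j+1}$,
\[
\varrho^{q-1}\|\nabla\varrho\|\le(8r_j)^{q-1}\,3\Lambda_j=3\cdot8^{q-1}/j.
\]
The other assertions follow from the construction and Lemma~\ref{L-hide}(ii).

(ii) On $D_{j+1}$, both $\varrho$ and $\varrho_j$ are less than $r_j$. Hence $\varrho_j(y)=\varrho(y)\ge2r_j$. The function $\varrho_j$ is $3\Lambda_j$-Lipschitz, and $3\Lambda_j\eps_j\le r_j$. Thus $\varrho_j\ge r_j$ on $\B_{\eps_j}(y)$. This ball therefore misses $D_{j+1}$, and $\varrho=\varrho_j$ on it. Note that $\eps_j\le r_j/12$. If the ball meets $D_j$, it lies in $\B_{9r_j}(z_{j-1})$, where $\varrho\le9r_j$. Otherwise \eqref{outside} applies, and $h:=\nabla\varrho(y)/\|\nabla\varrho(y)\|$ satisfies $h^T\nabla\varrho\ge1/6-1/12$ on the ball.

(iii) The closed set $Y_j:=z_{j-1}+r_jX_j$ contains $D_{j+1}$, and $\varrho\ge2r_j$ outside $Y_j$. Fix the seed and the first $j-1$ levels. Until the method queries a point of $Y_j$, it sees only germs of $\varrho_j$, and each of these can be computed from one germ of $F_j$. By Lemma~\ref{L-hide}(iii), one of the first $T_j$ queries lies in $Y_j$ with probability at most $2A_d/j^2$. This event depends only on the seed and the first $j$ levels, so it is measurable. By the Borel--Cantelli lemma, almost surely it occurs for only finitely many $j$. Fubini's theorem gives one outcome $\varrho$ for which this is true for almost every seed.
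\end{proof}

\section{Lower Bounds}\label{S-lower}
After a translation, we may assume $\B_{4r_0}(0)\subset C\subset\B_{R-1}(0)$, where $r_0\in(0,1]$. We begin with objective values.

\begin{theorem}\label{T-val}
Let $n\ge2$. For every method there is a $C^1$ function $f\in\LL$ on which the method has no value exponent smaller than $\theta(n-1)$.
\end{theorem}
\begin{proof}
Take $d=n$ and $f:=\kappa\varrho^q$. By Theorem~\ref{T-radius}(i), $f$ is $C^1$, and $\kappa>0$ can be fixed independently of $\varrho$ so that $\|\nabla f\|\le1$ on $C$. A method for $f$ thus defines a method for $\varrho$, and we choose $\varrho$ against the latter.

At interior points of $C$ we have $s=\|\nabla f\|$. The same holds at a boundary point $x$, because $\nabla f(x)$ is a positive multiple of $x$ and $\xi^Tx\ge0$ for $\xi\in\mathcal N_C(x)$. Hence $s\ge\kappa q\varrho^{q-1}/6$ on $C$, which gives \eqref{Loj} with $f^*=0$.

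Almost surely, for large $j$, the first $T_j$ queries have $f\ge\kappa(2r_j)^q>\eps_j$. By \eqref{scales}, this contradicts \eqref{exponent} for every $a<\theta(n-1)$.
\end{proof}

We now use the delay in reducing $\varrho$ to push the iterates back and forth along another variable.

\begin{theorem}\label{T-div}
Let $n\ge3$. For every method there is a $C^1$ function $f\in\LL$, whose minimizers over $C$ form a nondegenerate segment, with the following property. If the method has a stationarity exponent $a<\theta(n-2)$ on $f$, then almost surely both endpoints of the segment are cluster points of its iterates.
\end{theorem}
\begin{proof}
Take $d=n-1$ and write $x=(u,y)\in\R\times\R^d$. Let $V(u):=\max\{|u|-r_0,0\}^q$ and
\[
f(u,y):=\kappa\Big[V(u)+\varrho(y)^q\Big(1+\frac{u}{4R}\cos\log\varrho(y)\Big)\Big],
\]
where the second term is zero at $y=z^*$. For $y\ne z^*$,
\begin{equation}\label{grad}
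\partial_uf=\kappa\Big[V'(u)+\frac{\varrho^q\cos\log\varrho}{4R}\Big],\qquad
\nabla_yf=\kappa\,m\,\varrho^{q-1}\nabla\varrho,
\end{equation}
where $m:=q+\frac{u}{4R}(q\cos\log\varrho-\sin\log\varrho)$ lies in $[1/2,2q]$ when $|u|\le R$. By Theorem~\ref{T-radius}(i), $f$ is $C^1$. As before, we fix $\kappa$ independently of $\varrho$ so that $\|\nabla f\|\le1$ on $C$. The germ of $f$ at $(u,y)$ is determined by $u$ and the germ of $\varrho$ at $y$, and we choose $\varrho$ against the induced method. On $C$, the function $f$ is nonnegative and vanishes exactly on
\[
S:=[-r_0,r_0]\times\{z^*\}\subset\B_{2r_0}(0).
\]

We first verify \eqref{Loj}. Note that $\varrho(y)\le R$ for $x\in C$. Let $x\in C$ with $\|x\|\ge3r_0$. If $\|y\|\ge r_0$, then $\varrho=\|y\|$, and \eqref{grad} gives $x^T\nabla f(x)\ge\kappa\varrho^q/4>0$. If $\|y\|<r_0$, then $|u|>2r_0$ and $|V'(u)|\ge r_0^{q-1}>\varrho^q/(4R)$, so $u\,\partial_uf(x)>0$. Thus $f$ has a negative derivative toward the feasible point $0$ in the first case, and toward the feasible point $(0,y)$ in the second. Hence $s$ is positive on the compact set $\{x\in C:\|x\|\ge3r_0\}$. By lower semicontinuity it is bounded away from zero there, and \eqref{Loj} holds on this set.

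If $\|x\|<3r_0$, then $s=\|\nabla f\|$, and \eqref{grad} yields
\[
\varrho^{q-1}\le12s/\kappa,\qquad V^\theta\le|V'|\le s/\kappa+\varrho^{q-1}/4\le4s/\kappa.
\]
Since $f^\theta\le\kappa^\theta(V^\theta+2\varrho^{q-1})$, we conclude that $f\in\LL$.

Next, we claim that for all large $j$,
\begin{equation}\label{forced}
x=(u,y)\text{ is $\eps_j$-stationary and }\varrho(y)\ge2r_j
\quad\Longrightarrow\quad(-1)^ju<-r_0+\eps_j.
\end{equation}
By Lemma~\ref{L-basic}(i) and compactness, the $\eps_j$-stationary points approach $S$ uniformly. For large $j$, if $g$ certifies such a point $x$, then $P_C(x-g)$ is an interior point of $C$. It therefore equals $x-g$, so $\|g\|\le\eps_j$. The vector $g=(g_u,g_y)$ is a convex combination of gradients on $\B_{\eps_j}(x)$.

The second alternative of Theorem~\ref{T-radius}(ii) would give $h^Tg_y\ge\kappa r_j^{q-1}/24>\eps_j$ for large $j$. Hence $r_j\le\varrho\le9r_j$ on the ball. There, by \eqref{scales},
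\[
(-1)^j\cos\log\varrho\ge\cos\log3>1/3.
\]
If $(-1)^ju\ge-r_0+\eps_j$, then also $(-1)^jV'\ge0$ on the ball. It follows that $(-1)^jg_u\ge\kappa r_j^q/(12R)$, which exceeds $\eps_j$ for large $j$. This proves \eqref{forced}.

Finally, suppose that \eqref{exponent} holds with $a<\theta(n-2)$. By \eqref{scales}, $\Pr[N(\eps_j)\le T_j]\to1$. Almost surely, then, $N(\eps_j)\le T_j$ for infinitely many even $j$ and infinitely many odd $j$. By Theorem~\ref{T-radius}(iii), the corresponding iterates eventually satisfy the hypothesis of \eqref{forced}. They lie outside $S$ and approach $S$. Consequently, they tend to $(-r_0,z^*)$ along even $j$ and to $(r_0,z^*)$ along odd $j$.
\end{proof}

\section{Derivation of the Algorithm}\label{S-alg}
From now on, $f\in\LL$. The algorithm knows $\theta$, but neither $c$ nor $f^*$. It computes a convergent sequence of anchors, and finds each iterate close to an anchor.

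\subsection{Computing the Anchors}
The following is a Lipschitz version of the parallel trap of Hollender and Zampetakis \cite{HZ}.

\begin{lemma}\label{L-trap}
Let $b\in C$ and $\tau,\Delta\in(0,1/2]$. Using $O(\tau^{1-n}\log^n(1/\Delta))$ function values, one can deterministically find $\bar b\in C$ such that $f(\bar b)+\tau\|\bar b-b\|\le f(b)$ and some $y\in C\cap\B_\Delta(\bar b)$ has $s(y)\le2\tau$.
\end{lemma}
\begin{proof}
We maintain a box $Q$, a point $z\in C\cap Q$, and a number $\tau'\in[\tau,2\tau]$ with
\begin{equation}\label{invariant}
F(y):=f(y)+\tau'\|y-z\|>f(z),\qquad\forall\,y\in C\cap\operatorname{bd}Q.
\end{equation}
Initially $z=b$, $\tau'=\tau$, and $Q$ is a cube containing $C$ in its interior. Each update multiplies a longest side of $Q$ by $2/3$. Fix $J=O(\log(1/\Delta))$, $J\ge1$, such that $J$ updates make the diameter at most $\Delta$, and put $\chi:=\tau/(7J)$.

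Let $l$ be the length of a longest side, and consider the two cross-sections of $Q$ that trisect it. Query a $(\chi l/2)$-net of their intersection with $C$, at cost $O(\chi^{1-n})$. Let $z'$ minimize $F$ over the net together with $z$. Then $f(z')+\tau'\|z'-z\|\le f(z)$, and for every $y$,
\[
f(y)+\tau'\|y-z'\|-f(z')\ge F(y)-F(z').
\]
The right-hand side is positive on $C\cap\operatorname{bd}Q$. At feasible points of the cross-sections it is at least $-\chi l$, because $F$ is $2$-Lipschitz on $C$. The cross-section farther from $z'$ is at distance at least $l/6$ from it. Cut $Q$ there and keep the part containing $z'$. Then \eqref{invariant} holds for the new box, with $z'$ and $\tau'+7\chi$.

Let $\bar b$ be the final point. Summing the decreases gives the first assertion. By \eqref{invariant}, a minimizer $y$ of the final function $F$ over $C\cap Q$ lies in the interior of $Q$. It is a local minimizer of $F$ over $C$, so $s(y)\le\tau'\le2\tau$.
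\end{proof}

Choose $b_0\in C$. For $i\ge1$, the anchor $b_i$ is obtained from $b_{i-1}$ by Lemma~\ref{L-trap}, with $\Delta=2^{-i}$ and $\tau=\tau_i:=2^{-\theta i}/(2i)$.

\begin{theorem}\label{T-anchor}
Computing $b_1,\ldots,b_i$ takes $O(i^{2n-1}2^{\theta(n-1)i})$ function values, and $f(b_i)-f^*\le2^{1-i}$ for all $i\ge1/c$. The sequence $\{b_i\}$ has finite length and converges to a minimizer of problem~\eqref{main}.
\end{theorem}
\begin{proof}
The cost follows by summation. The point $y$ associated with $b_i$ satisfies $c(f(y)-f^*)^\theta\le2^{-\theta i}/i$. For $i\ge1/c$, this gives $f(y)-f^*\le2^{-i}$, and hence $f(b_i)-f^*\le2^{1-i}$. Consequently,
\[
\|b_{i+1}-b_i\|\le2^{1-i}/\tau_{i+1}=O(i\,2^{-(1-\theta)i}),
\]
which is summable.
\end{proof}

Together with Theorem~\ref{T-val}, this identifies $\theta(n-1)$ as the infimum of the value exponents attainable on $\LL$.

\subsection{Taking a Projected Step}
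The next procedure uses the online-to-nonconvex technique of \cite{CMO}, in a constrained form close to that of \cite{BK}.

\begin{lemma}\label{L-step}
Let $z\in C$ and $0<\delta\le\eps\le1$. With $O(\eps^{-2})$ expected queries, one can either certify that $z$ is $\eps$-stationary or find $z'\in C$ with
\begin{equation}\label{serious}
\|z'-z\|\le\delta,\qquad f(z')\le f(z)-\eps\delta/4.
\end{equation}
\end{lemma}
\begin{proof}
Let $M:=\lceil16/\eps^2\rceil$, $C_z:=C\cap\B_\delta(z)$, and $y_1:=z$. For $i=1,\ldots,M$, evaluate $f(y_i)$, obtain a subgradient $g_i$ at a uniformly random point of $[z,y_i]$, and set $y_{i+1}:=P_{C_z}(y_i-\delta g_i/\sqrt M)$. Expanding $\|y_{i+1}-y\|^2$, using nonexpansiveness, and summing gives
\[
\frac1M\sum_{i=1}^Mg_i^T(y_i-y)\le\frac{\delta}{\sqrt M},\qquad\forall\,y\in C_z.
\]
By Lemma~\ref{L-basic}(ii), $g_i^T(z-y_i)$ has conditional mean $f(z)-f(y_i)$. Its absolute value is at most $\delta$. By Chebyshev's inequality, with probability at least $3/4$,
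\[
\frac1M\sum_{i=1}^Mg_i^T(z-y_i)\le\frac1M\sum_{i=1}^M\big(f(z)-f(y_i)\big)+\frac{2\delta}{\sqrt M}.
\]
Suppose this holds and no $y_i$ satisfies \eqref{serious}. The average $g$ of the $g_i$ belongs to $\partial_\eps f(z)$, and adding the two inequalities gives $g^T(z-y)\le\eps\delta$ for all $y\in C_z$. Let $z^+:=P_C(z-g)$ and $r:=\|z^+-z\|$, so that $g^T(z-z^+)\ge r^2$. If $r>\eps$, then $y:=z+(\delta/r)(z^+-z)$ lies in $C_z$ and satisfies $g^T(z-y)\ge\delta r>\eps\delta$, a contradiction. Thus $g$ certifies $z$.

Both outcomes can be checked. We repeat the trial until one of them occurs.
\end{proof}

We call \eqref{serious} a \emph{serious step}. A path of serious steps of length $L$ decreases $f$ by at least $\eps L/4$.

\subsection{Searching across a Long Path}
Serious steps may carry the point far from its anchor while decreasing $f$ very little. We show that a long path makes a lower point easier to find. We need the following case of Browder's theorem \cite{Browder}. If a continuous function on a rectangle is negative on the left side and positive on the right side, then its zero set has a connected subset that meets both the bottom and the top.

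In this subsection, $\nu>0$ and $\sigma\in(0,1]$ are given, $\ell:=\nu/\sigma$, and we refer to the condition
\begin{equation}\label{slope}
s(y)>\sigma\quad\text{on}\quad C_\nu:=\{y\in C:f(y)\ge f^*+\nu\}.
\end{equation}

\begin{lemma}\label{L-sweep}
Assume \eqref{slope}. Let $\gamma:[0,1]\to C$ be a path on which $f\le\lambda$, where $\lambda\ge f^*+2\nu$. Let a hyperplane $H$ separate its endpoints and be at distance more than $\ell$ from both. Then there is a connected set $Z\subset C\cap H$ that meets $\gamma$, contains a point with $f\le\lambda-\nu$, and satisfies
\[
f(z)\le\lambda-\sigma\dist(z,\gamma),\qquad\forall\,z\in Z.
\]
\end{lemma}
\begin{proof}
We first build a pseudo-gradient field, as in \cite{Chang}. For $x\in C_\nu$, let $p$ be the least-norm element of $\partial f(x)+\mathcal N_C(x)$, and put $h:=-p/\|p\|$. Then $(g+\xi)^Th\le-\|p\|<-\sigma$ for all $g\in\partial f(x)$ and $\xi\in\mathcal N_C(x)$. In particular, $h$ is tangent to $C$ at $x$. Approximate $h$ by a feasible direction and use upper semicontinuity. This gives $p_x\in C$ and a ball about $x$, whose closure excludes $p_x$, such that
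\[
g^T(p_x-y)<-\sigma\|p_x-y\|\quad\text{for all $y$ in the ball and all }g\in\partial f(y).
\]
Cover $C_\nu$ by finitely many such open balls, with associated points $p_i$. Choose Lipschitz functions $\psi_i\ge0$ supported in them, with $\sum_i\psi_i\le1$ everywhere and $\sum_i\psi_i=1$ on $C_\nu$. The field
\[
W(y):=\sum_i\psi_i(y)\frac{p_i-y}{\|p_i-y\|}
\]
is Lipschitz, has norm at most $1$, and is tangent to $C$ on $C$. Its flow therefore preserves $C$. By the chain rule, $f$ is nonincreasing along the flow and decreases at rate at least $\sigma$ in $C_\nu$.

Let $\Gamma(t,\tau)$ be the position at time $\tau\in[0,\ell]$ of the trajectory starting at $\gamma(t)$. The map $\Gamma$ is continuous, and
\[
\|\Gamma(t,\tau)-\gamma(t)\|\le\tau,\qquad
f(\Gamma(t,\tau))\le\max\{f^*+\nu,\lambda-\sigma\tau\}=\lambda-\sigma\tau.
\]
The sides $t=0$ and $t=1$ are mapped into opposite open half-spaces of $H$. By Browder's theorem, $\Gamma^{-1}(H)$ has a connected subset meeting both $\tau=0$ and $\tau=\ell$. Its image $Z$ has the required properties.
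\end{proof}

Let $0<w\le\ell$, $\delta:=\sigma w/4$, and $D\ge6\ell$. Suppose that $\gamma$ is a polygonal path of serious steps from $x$, of length $L$, whose endpoints differ by at least $D$ in some coordinate. A \emph{tile} is a closed $(n-1)$-dimensional face of the grid $w\mathbb Z^n$ orthogonal to that coordinate axis. A tile is \emph{near} if its distance from $\gamma$ is at most $w$.

There are $O(L/w)$ near tiles. At least $(D-2\ell)/w-1\ge D/(2w)$ of the parallel grid hyperplanes separate the endpoints with a margin greater than $\ell$. Choose among them a hyperplane $H$ with the fewest near tiles; it contains $O(L/D)$ of them. For each near tile $\Pi\subset H$, the \emph{crossing search} evaluates $f$ on
\begin{itemize}
\item[(a)] a $\delta$-net of the intersection of $C$ with the relative boundary of $\Pi$;
\item[(b)] a $(\nu/2)$-net of $C\cap\Pi$.
\end{itemize}
All these points lie within $(1+\sqrt n)w$ of $\gamma$. Their number is
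\begin{equation}\label{searchcost}
O\Big(\frac LD\Big[\sigma^{-(n-2)}+(1+w/\nu)^{n-1}\Big]\Big).
\end{equation}

\begin{lemma}\label{L-search}
If \eqref{slope} holds and $f(x)\ge f^*+2\nu$, then the crossing search finds a point with $f\le f(x)-\delta$.
\end{lemma}
\begin{proof}
The vertices of $\gamma$ have values at most $f(x)$, and its edges have length at most $\delta$. Hence Lemma~\ref{L-sweep} applies with $\lambda=f(x)+\delta$. Let $U$ be the union of the near tiles in $H$. The set $Z$ meets $U$, because it meets $\gamma$.

If $Z\subset U$, a point of a net (b) has value at most $f(x)+\delta-\nu/2$. This is at most $f(x)-\delta$, since $\nu=\sigma\ell\ge4\delta$.

Otherwise, the connected set $Z$ contains a point $z$ of the boundary of $U$ relative to $H$. This point belongs both to a near tile and to a tile that is not near. It thus lies on the relative boundary of a near tile, and $\dist(z,\gamma)>w$. Therefore $f(z)\le f(x)+\delta-\sigma w=f(x)-3\delta$, and a point of a net (a) has value at most $f(x)-2\delta$.
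\end{proof}

\subsection{Main Algorithm}
Put $\mu:=1/(n-1)$. Stage $k\ge1$ of Algorithm~\ref{A-main} uses the parameters
\begin{equation}\label{param}
\begin{gathered}
\eps:=2^{-k},\qquad\Delta:=\eps^{1-\mu},\qquad\nu:=\eps/k,\qquad\sigma:=\nu^\theta/k,\qquad\ell:=\nu/\sigma,\\
w:=\ell\eps^{\theta\mu},\qquad\delta:=\sigma w/4,\qquad D:=\max\{6\ell,\ \delta/(k\Delta)\}.
\end{gathered}
\end{equation}
They satisfy $\delta\le\eps\le\Delta$ and $\delta\le w\le\ell$, so the preceding procedures are well defined.

\begin{algorithm}[ht]
\caption{Main Algorithm, stage $k$}\label{A-main}
\textbf{Parameters:} those in \eqref{param}.\\
\textbf{Output:} an $\eps$-stationary iterate $x_k$. The stage stops as soon as Lemma~\ref{L-step} certifies a point, and that point is $x_k$.
\begin{algorithmic}[1]
\STATE Set $i(k):=\lceil(1-\mu)k\rceil+1$ and $x:=b_{i(k)}$;
\LOOP
\STATE Take serious steps from $x$ until the current point $z$ satisfies $\|z-x\|_\infty\ge D$;
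\STATE Run the crossing search on the resulting path;
\STATE Let $x'$ have the least value among $z$ and the searched points;
\IF{$f(x')\le f(x)-\delta$}
\STATE Set $x:=x'$;
\ELSE
\STATE Take serious steps from $z$ until a point is certified;
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{S-conv}
\begin{theorem}\label{T-conv}
Let $n(1-\theta)>2$ and $f\in\LL$. Almost surely, every stage of Algorithm~\ref{A-main} terminates and $\{x_k\}$ converges to a minimizer of problem~\eqref{main}. The iterate $x_k$ is $2^{-k}$-stationary, and the expected number of queries up to the end of stage $k$ is $O(2^{ak})$, where
\[
a=\max\Big\{4,\ \theta(n-2)+\frac{3}{n-1}\Big\}.
\]
\end{theorem}
\begin{proof}
Within a stage, the value at the current point never increases, since $f(x')\le f(z)$. Each serious step decreases it by at least $\eps\delta/4$, and each crossing search is preceded by a serious step. Hence every stage has finite expected cost. From now on, $k$ is large, beyond a nonrandom threshold.

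The anchor has gap at most $\Delta$ by Theorem~\ref{T-anchor}. Condition \eqref{slope} follows from \eqref{Loj} once $k>1/c$. The hypothesis $n(1-\theta)>2$ is equivalent to $(1+\theta)\mu<1-\theta$. Since $\ell=k^\theta\eps^{1-\theta}$, we obtain
\[
D=\frac{\delta}{k\Delta}=\frac{\eps^{(1+\theta)\mu}}{4k^2}.
\]

We first bound the distance from the anchor. The loop is entered at most $\Delta/\delta+1$ times. In each pass, the path of line~3 and the searched points lie within $O(D)$ of $x$. These passes account for a displacement of
\[
O\big((\Delta/\delta+1)D\big)=O(1/k).
\]
If line~9 is reached, then $f(z)\le f(x)<f^*+2\nu$ by Lemma~\ref{L-search}. The remaining serious steps then have total length at most $8\nu/\eps=8/k$. Thus $\|x_k-b_{i(k)}\|=O(1/k)$, and convergence follows from Theorem~\ref{T-anchor}.

To count queries, write $\widetilde O$ for bounds up to powers of $k$. Since $(1-\mu)(n-1)=n-2$, the anchors cost $\widetilde O(\eps^{-\theta(n-2)})$. There are at most $4\Delta/(\eps\delta)$ serious steps in the stage. By Lemma~\ref{L-step}, these steps and the final certificate have expected cost
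\[
\widetilde O\big(\eps^{-3-(1+\theta)\mu}\big)=O(\eps^{-4}).
\]
The paths have total length at most $4\Delta/\eps$, so the factors $L/D$ in \eqref{searchcost} sum to $\widetilde O(\eps^{-(2+\theta)\mu})$. Furthermore, $1/\sigma=\widetilde O(\eps^{-\theta})$ and $w/\nu=\widetilde O(\eps^{-\theta(1-\mu)})$. All crossing searches together therefore cost
\[
\widetilde O\big(\eps^{-\theta(n-2)-(2+\theta)\mu}\big).
\]
As $2+\theta<3$, the stage has expected cost $O(\eps^{-a})$. Summing over the stages completes the proof.
\end{proof}

\begin{remark}\label{R-simple}
For every $n\ge2$, one may instead start stage $k$ at $b_i$ with $i=k+\lceil\log_2k\rceil+1$, and take serious steps with $\delta=\eps=2^{-k}$ until a point is certified. For large $k$ the initial gap is at most $\eps/k$. There are then at most $4/(k\eps)$ serious steps, of total length at most $4/k$. This simpler method converges and has every stationarity exponent greater than $\max\{3,\theta(n-1)\}$.
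\end{remark}

\begin{corollary}
Let $a^*$ be the infimum of the numbers $a$ for which some method has stationarity exponent $a$ and almost surely convergent iterates on every $f\in\LL$.
\begin{itemize}
\item[(i)] If $\theta(n-2)\ge4$ and $n(1-\theta)>2$, then
\[
\theta(n-2)\le a^*\le\theta(n-2)+\frac3{n-1}.
\]
\item[(ii)] For $\theta=1/2$, such a method with $a=4$ exists if $2\le n\le9$ and does not exist if $n\ge11$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{T-div} and~\ref{T-conv}. For (ii), use Remark~\ref{R-simple} when $n\le8$, Theorem~\ref{T-conv} when $n=9$, and Theorem~\ref{T-div} when $n\ge11$.
\end{proof}

\section{Concluding Remarks}\label{S-end}
Repeating the step of Lemma~\ref{L-step} with $\delta=\eps$, and halving $\eps$ after each certificate, gives a projected descent method with stationarity exponent $4$ in every dimension. On $\LL$, all its cluster points are minimizers. When $\theta(n-2)>4$, Theorem~\ref{T-div} shows that no change of line search, bundle management, or output rule can guarantee convergent iterates while keeping this exponent. A convergence theory for efficient nonsmooth methods must therefore use more than weak semismoothness and the {\L}ojasiewicz inequality.

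The lower bounds use infinitely many scales and make no claim about semialgebraic objectives. The upper bounds concern query counts; their net searches are not intended for large practical problems. The gap of $3/(n-1)$ in the exponent $a^*$ remains open, as does the case $\theta=1/2$, $n=10$ of the last corollary.

\end{document}
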